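# How Little Carry a Bit-Serial Learner Needs: A Finite-Horizon Width–Depth Tradeoff

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Brain-CA Estimator learns the bias of a Bernoulli stream to mean squared error (MSE) of order $2^{-b}$ with $b$ bits. Its carry can be moved off the critical path, but its payload bits still all depend on one another. This paper determines how much of that dependence can be removed. Divide a learner's state into tiles of $w$ bits, arranged in $d$ feed-forward layers. Suppose that it has $\mathrm{poly}(b)$ tiles and reaches worst-case MSE $2^{-b}$ within $2^{\mathrm{poly}(b)}$ i.i.d. observations. For every $d\le b$, the least possible width is then $\log_2(b/d)\pm O(\sqrt{\log b})$. In particular, tiles that never communicate need $(1+o(1))\log_2 b$ bits each, and that many suffice. For fixed $w$, the least possible depth is $\Theta(b/\log b)$. The constructions use shared random bits, and arithmetic at readout. The lower bound permits any readout, a free clock, and any shared randomness independent of the stream.**

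The lower bound follows from a coin theorem for many small automata. Run $k$ read-once branching programs of width $N$ on the same $T$ bits in the same order. Every $[0,1]$-valued function of their final states has level-one Fourier $\ell_1$ norm at most $(k\log T)^{N^{1+o(1)}}$. For fixed $N$ this is polynomial in $k$, although the joint program has width $N^k$.

## I. Introduction

A learning fabric is easiest to replicate when each piece of state can be updated without consulting the others. Felix [1] proposes the Brain-CA Estimator for such fabrics. Its update, the Cincinnati Algorithm, scans a register from the top to make a prediction and then increments or decrements it from the bottom. The carry can be precomputed as an XOR mask [1, supplement, §6.1], but that mask depends on the whole register. We ask how far the dependence itself can be reduced, allowing any encoding and any algorithm.

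The total memory required is well understood. The fixed-width Brain-CA chain is, up to holding probabilities and output labels, Samaniego's binomial estimator [2]. Leighton and Rivest [3] proved that its error is order-optimal for the number of states. Berg, Ordentlich and Shayevitz [4] attained the same order deterministically.

For machines with a free clock, the closest results concern the coin problem [5]–[9]. A read-once branching program of width $W$ and length $T$ has level-one Fourier norm $O_W(\log T)^{W-2}$ [6], [7]. For regular programs, the norm is at most $W-1$ and at most the number of accepting states [8]. Applied to a register made of small tiles, these results count joint states, of which there are exponentially many. No bound based only on that count can answer our question, because $O(b)$ bits already hold an exact tally of $2^b$ observations.

Our methods have several precedents. Carry-free residue arithmetic is classical [10], Winograd [11] bounded the time needed for exact addition, and modular counters appear in recent work on streaming mean estimation [12]. Decomposing an automaton into permutation and reset components is due to Krohn and Rhodes [13]. Reducing a program's width through collisions is the method of [5]–[7]. The new ingredients are Lemmas 5, 6 and 9, which together control the joint state of many tiles at polynomial cost.

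**Contributions.**

1) *A width–depth lower bound (primary result).* A fabric of $k$ tiles with worst-case MSE $2^{-b}$ at time $T$ must satisfy $b=O\big(d\,2^{w+5\sqrt w}\log(k\log T)\big)$ (Sec. IV).
2) *Matching learners.* A residue learner matches the bound on $w$ to within $O(\sqrt{\log b})$ and uses $O(b)$ state bits. A latch learner matches the bound on $d$ to within a constant factor when $w$ is fixed (Sec. III).
3) *Limits of composition.* Replicating autonomous units of fixed width improves worst-case MSE at most polynomially in $k\log T$, whatever the routing and readout (Sec. V).

The supplement contains the full proofs. Throughout, $\log$ has base 2.

## II. The Fabric Model

### A. State Representation

A *$(d,w)$-fabric* consists of $k$ tiles, each with at most $N=2^w$ states, divided into at most $d$ ordered layers. The observations $x_1,x_2,\dots$ are i.i.d. Bernoulli$(\theta)$. All tiles share a random tape that is independent of the observations.

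### B. Update and Readout

At step $t$, the new state of a tile is an arbitrary function of:

- its own old state;
- the old states of all tiles in lower layers;
- $x_t$, the time $t$, and the tape.

The initial state may depend on the tape. The estimate $\hat p_T$ is any function of the tile states at time $T$, of $T$, and of the tape. Shared LFSRs and global learning-rate schedules are therefore free. When $d=1$, the tiles are *autonomous*.

A fabric is *plain* if its rules do not depend on $t$, each step uses only fresh shared fair bits, and the readout sees only the tile states. It is *$b$-accurate at time $T$* if

$$\mathrm E_\theta(\hat p_T-\theta)^2\le 2^{-b}\qquad\text{for all }\theta\in[1/4,3/4].$$

Every register design is a fabric. Draw an arc from one state bit to another when the first can affect the next value of the second. Take the strongly connected components as tiles, and let $d$ be the number of components in a longest chain. The $b-1$ payload bits of the fixed-width Cincinnati update form a single component.

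## III. Hardware Profile

### A. The Residue Learner

Let $M$ be a product of distinct primes. A counter modulo $M^d$ has $d$ base-$M$ digits. Store digit $i$ in layer $i$, with one tile for its residue modulo each prime. A digit is incremented by incrementing its residues separately. This happens when the counter is incremented and every lower digit equals $M-1$.

**Algorithm 1** Residue learner

> **State:** two banks, each with counters *age* and *ones* modulo $M^d$
> **for** each bank, independently **do**
> &emsp;with probability $2^{-b}$, clear both counters
> &emsp;increment *age*
> &emsp;**if** $x_t=1$ **then** increment *ones*
> **Readout:** *ones*/*age* for the bank of larger *age*, clipped to $[0,1]$ (output 0 if that age is 0)

**Theorem 1 (Residue learner).** *Let $b\ge3$ and $d\,2^w\ge4b$. There is a plain $(d,w)$-fabric with $O(b)$ state bits such that, from every initial state and for every $\theta\in[0,1]$,*

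$$\mathrm E_\theta(\hat p_t-\theta)^2\le\tfrac34\,2^{-b}+2e^{-t/2^b}.$$

*It is therefore $b$-accurate at all times $t\ge(b+3)2^b$.*

With $d=1$, this learner has the Brain-CA Estimator's order of error, memory and adaptation time. No tile is wider than $\log b+3$ bits, and no tile reads another.

### B. The Latch Learner

With one-bit tiles, Theorem 1 uses depth $2b$. Averaging in a tree of randomly clocked latches saves a logarithmic factor.

**Theorem 2 (Latch learner).** *Let $b\ge9$. There is a plain fabric of $O(b^3)$ one-bit tiles, with depth at most $\lceil2b/\log b\rceil$, that is $b$-accurate from every initial state at all times $t\ge16b\,8^b$.*

**TABLE I.** Learners reaching MSE $2^{-b}$ within $2^{O(b)}$ observations.

| Learner | State bits | Width $w$ | Depth |
|---|---|---|---|
| Brain-CA, fixed width [1] | $b$ | $b-1$ | $1$ |
| Residue, autonomous | $O(b)$ | $\lceil\log 4b\rceil$ | $1$ |
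| Residue, layered | $O(b)$ | $\lceil\log(4b/d)\rceil$ | $d\le b$ |
| Latch | $O(b^3)$ | $1$ | $O(b/\log b)$ |

## IV. Analytical Foundations: Why Some Carry Must Remain

### A. The Lower Bound

**Theorem 3 (Fabric coin theorem).** *There is an absolute constant $C$ with the following property. Take any $(d,w)$-fabric with $k\ge2$ tiles and any time $T\ge4$, and put*

$$\Phi=(k\log T)^{\,C\,d\,2^{w+5\sqrt w}}.$$

*(a) Some $\theta\in[1/4,3/4]$ has $\mathrm E_\theta(\hat p_T-\theta)^2\ge1/\Phi$.*

*(b) Fix the tape. If $f:\{0,1\}^T\to[0,1]$ is a function of the final state and $x$ is uniform, then $\sum_t\big|\mathrm E[f(x)(-1)^{x_t}]\big|\le\Phi$.*

**Corollary 4 (Optimal width and depth).** *Fix $c\ge4$ and let $b\to\infty$. Consider fabrics with at most $b^c$ tiles that are $b$-accurate at some time $T\le2^{b^c}$.*

*(i) For each $d\le b$, the least possible width satisfies*

$$\log(b/d)-O(\sqrt{\log b})\le w\le\log(b/d)+3.$$

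*(ii) For each fixed $w$, the least possible depth is $\Theta(b/\log b)$.*

*Both statements also hold within the class of plain fabrics.*

*Proof.* Theorem 3 gives $b\le2cC\,d\,2^{w+5\sqrt w}\log b$. This is the lower bound in (ii). It also gives the lower bound in (i), where we may assume $w\le\log b$. Theorems 1 and 2 give the upper bounds. □

### B. Structure of the Argument

We measure how well the final state predicts the score $\sum_t(x_t-\theta)$, and call this its *sensitivity*. Three facts control it.

- **Layers multiply.** Stacking one layer on another multiplies their sensitivities, with an extra factor $O(\log T)$ (Lemma 5).
- **Permutations pay for cycle length.** In a group whose elements have order at most $m$, an outcome of probability $P$ has conditional score at most $8m\ln(1/P)$, however large the group is (Lemma 6).
- **General tiles reduce to narrower ones.** While a tile merges few states, the states missing from its image can be confined to a small predetermined set. Once it has merged many, it acts as a narrower tile (Lemma 9).

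The last reduction removes many states at once. Removing them one at a time would give an exponent quadratic in $N$, and hence only half the correct width.

## V. Composed Inference

Felix [1] composes three autonomous units on two streams $A,B$ to estimate $P(B{=}1)$, and reports a gain of about $1.5\times$ over one unit.

**Many units.** Consider $k$ autonomous $w$-bit units with any routing of the two streams and any readout. When $A$ is independent of $B$, it can be treated as part of the tape. By Theorem 3, the worst-case MSE over joint laws is at least $(k\log T)^{-C(w)}$. A single register holding the same $kw$ bits reaches MSE $O(2^{-kw})$ by time $2^{O(kw)}$. At that horizon and for fixed $w$, autonomy costs a factor exponential in $k$.

**Three units.** A few wide units can nevertheless gain more than a constant. Let $\nu$ be the largest odd integer at most $\sqrt N$. Store *age* modulo $N$ in one tile, *ones* modulo $N$ in a second, and both modulo $\nu$ in a third. This is one bank of Algorithm 1 with modulus $M=N\nu$.

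For large $w$, clear it with a dyadic probability $\varepsilon\in[2\ln M/M,\,4\ln M/M]$. Its true age $\tau$ is geometric, so its limiting MSE is at most

$$\tfrac14\mathrm E[1/\tau]+\Pr[\tau\ge M]=\frac{\varepsilon\ln(1/\varepsilon)}{4(1-\varepsilon)}+(1-\varepsilon)^{M-1}=O\big(w^2\,2^{-3w/2}\big).$$

A $w$-bit Brain-CA unit has worst-case variance of order $2^{-w}$.

## VI. Conclusion

With $\mathrm{poly}(b)$ tiles and $2^{\mathrm{poly}(b)}$ observations, the $b$-bit feedback loop of the Cincinnati update can be replaced by separate loops of about $\log b$ bits. It can also be replaced by a feed-forward chain of one-bit tiles of depth $O(b/\log b)$. The first figure is optimal to first order, and the second up to a constant factor.

**Limitations.** The lower bound depends on the horizon and says nothing about equilibrium after an unbounded burn-in. Depth measures dependence among state bits, not gate delay. Readout arithmetic is not charged. The constructions use more bits than the Brain-CA Estimator and do not retain its binomial law. The results are asymptotic, and no advantage at $b=8$ is claimed. The $O(\sqrt{\log b})$ gap in Corollary 4(i) remains open.

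---

# Supplementary Material

**Reading guide.**

| Claim | Proof |
|---|---|
| Theorems 1 and 2 | Appendix A |
| Layers multiply sensitivity | Appendix B |
| Groups, buffers and sets | Appendix C |
| Width reduction | Appendix D |
| Theorem 3 | Appendix E |

**Notation.** Maps act on the right and compose from left to right. The monoid of all self-maps of $[N]$ is $\mathcal M_N$, and its permutation group is $\mathrm{Sym}_N$. A superscript $k$ denotes a direct power.

Two facts about primes are quoted.

- For $N=2^w$ with $w\ge1$, we have $\prod_{p\le N}p\ge2^{N/2}$. This is a direct check for $N\le32$. For larger $N$ it follows from $\sum_{p\le x}\ln p>x(1-1/\ln x)$, valid for $x\ge41$ [14].
- For all $N$, $\operatorname{lcm}(1,\dots,N)\le3^N$ [15].

## A. Proofs for the Two Learners

### A.1. Proof of Theorem 1

We may assume $d\le2b$, by leaving layers unused. Let $M$ be the product of the shortest initial list of primes for which $M^d\ge4^b$. These primes are at most $N$, because $2^{dN/2}\ge4^b$. So Algorithm 1 is a plain $(d,w)$-fabric.

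Write $M=M'p$, where $p$ is the last prime in the list. Euclid's argument gives $p\le M'+1$, and hence $\log M\le4b/d+1$. A digit occupies at most $2\log M$ bits, so the four counters occupy $O(b)$ bits.

Put $\varepsilon=2^{-b}$ and extend the clearing coins to all integer times. The true ages $\tau_1,\tau_2$ of the banks are independent geometric variables on $\{1,2,\dots\}$ with parameter $\varepsilon$. Their maximum $\tau$ satisfies

$$\Pr[\tau=n]\le2\Pr[\tau_1=n]\Pr[\tau_2\le n]\le2n\varepsilon\Pr[\tau_1=n].$$

Thus $\mathrm E[1/\tau]\le2\varepsilon$.

If $\tau\le t$ and $\tau<4^b$, the readout is the mean of the last $\tau$ observations. Since $\tau$ is independent of the stream,

$$\mathrm E_\theta(\hat p_t-\theta)^2\le\tfrac14\mathrm E[1/\tau]+2e^{-\varepsilon t}+2e^{1-2^b}.$$

The last term is at most $\varepsilon/4$ for $b\ge3$. □

### A.2. Proof of Theorem 2

**Construction.** Let $r$ be the power of two in $[b,2b)$, and let $d=\lceil2b/\log r\rceil$. Layer $i$ has $r$ words, each holding an integer in $[0,r^{i-1}]$. Out-of-range initial contents are clipped when read.

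At each step, each word of layer $i$ is independently overwritten with probability $\alpha_i=r^{-i}$. It receives $x_t$ if $i=1$, and otherwise the sum of the updated words of layer $i-1$. The readout is the sum of the top layer divided by $r^d$.

No bit reads another bit of its own layer. This is therefore a plain fabric of $O(b^3)$ one-bit tiles.

**Stationary error.** First let the stream and coins run over all integer times. A *descent* entering layer $i$ at time $t$ picks a word uniformly. It then enters layer $i-1$ at that word's last overwrite time, at or before $t$. Below layer 1 it ends at an observation. The readout is the average of that observation over the descent's choices.

Let $c_i(u)$ be the probability that two descents, entering layer $i$ with time lag $u$ and choosing words independently, end at the same observation. Then $c_0(u)=\mathbf 1\{u=0\}$, and the MSE is $\theta(1-\theta)c_d(0)$.

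If the descents pick different words, the lag changes by the difference of two independent geometric delays. Call this transition kernel $Q$. It satisfies $Q(u,u')\le\alpha_i$ and $\sum_uQ(u,u')=1$.

If they pick the same word, they merge with probability $(1-\alpha_i)^{|u|}$. Otherwise their delays are determined by disjoint sets of coins, and the resulting sub-probability kernel is at most $Q$. Lower layers use independent coins, so

$$c_i(u)\le\sum_{u'}Q(u,u')c_{i-1}(u')+\frac{(1-\alpha_i)^{|u|}}r\,c_{i-1}(0).$$

Put $v_i=r^ic_i(0)$ and $s_i=\sum_uc_i(u)$. Then $v_0=s_0=1$, and

$$v_i\le s_{i-1}+v_{i-1},\qquad s_i\le s_{i-1}+2v_{i-1}.$$

Both are therefore at most $3^i$. Hence $c_d(0)\le(3/r)^d\le r^{-d/2}\le2^{-b}$.

**Initial state.** Starting at time 0 affects only descents that reach a time at most 0. Each such descent still contributes a value in $[0,1]$. The expected total delay is at most $2r^d$, so the readout at time $t$ changes by at most $2r^d/t$ in expected absolute value. The MSE is thus at most $2^{-b}/4+4r^d/t$. Since $r^d\le2b\,4^b$, the theorem follows. □

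## B. Sensitivity and Cascades

### B.1. Definitions

In Appendices B–D, $T=2^L$ with $L\ge2$. Shorter runs are padded with idle steps.

A *source* consists of independent finite-valued letters $a_1,\dots,a_T$ and functions $\eta_t=\eta_t(a_t)$ with $\mathrm E\eta_t=0$ and $|\eta_t|\le1$. The letters need not be identically distributed. The *score* is $S=\sum_t\eta_t$. For a function $Y$ of the letters, define the *excess*

$$\mathrm{Ex}_K(Y)=\mathrm E\big(|\mathrm E[S\mid Y]|-K\big)_+=\max_{|f|\le1}\mathrm E\big[Sf(Y)-K|f(Y)|\big].$$

Suppose that $Y$ equals a function of $Y'$ outside an event of probability $\varepsilon$. For $K\le T$, the second expression gives

$$\mathrm{Ex}_K(Y)\le\mathrm{Ex}_K(Y')+3T\varepsilon.\tag{1}$$

Let $M_1,\dots,M_d$ be finite monoids. A *cascade of type* $(M_1,\dots,M_d)$ has one register in each monoid, with arbitrary fixed initial values. At step $t$, register $i$ is multiplied on the right by an element determined by $t$, $a_t$ and the old values of the lower registers. These data also determine the new values of the lower registers.

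For an integer $q\ge1$, the *sensitivity* $K_q(M_1,\dots,M_d)$ is the least $K\ge1$ such that

$$\mathrm{Ex}_K(\text{final state})\le T^{-q}$$

for every source and every cascade of that type. It is at most $T$ and is nondecreasing in $q$.

For one register, (1) lets us assume that the initial value is the identity. Passing to a submonoid therefore cannot increase $K_q(M)$. Reversing the source shows that $M$ and its opposite monoid have equal sensitivity.

### B.2. Layers Multiply

**Lemma 5 (Cascade bound).** $\displaystyle K_q(M_1,\dots,M_d)\le\prod_{i=1}^d8L\,K_{q+4d}(M_i).$

*Proof.* Put $K'=K_{q+4}(M_1,\dots,M_{d-1})$, $K''=K_{q+4}(M_d)$ and $\delta=T^{-q-4}$. By induction it suffices to prove the bound $8LK'K''$. Let $Y_t$ be the state of the first $d-1$ registers, and let $Z$ be the final value of the last.

*Step 1: Dyadic decomposition.* For a dyadic interval $I=(s,t]$, put

$$\sigma_I=\mathrm E\Big[\sum_{u\in I}\eta_u\;\Big|\;Y_s,Y_t\Big].$$

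The letters in $I$ are independent of $Y_s$. Conditioning on $Y_s$ therefore gives $\mathrm E(|\sigma_I|-K')_+\le\delta$.

Let $u_I=\eta_t$ if $I=\{t\}$. Otherwise let $u_I$ be the sum of $\sigma$ over the two halves of $I$. Telescoping gives

$$S=\sigma_{(0,T]}+\sum_{\ell=0}^L\ \sum_{|I|=2^\ell}(u_I-\sigma_I).\tag{2}$$

*Step 2: Each scale is a source.* Let $\mathcal G_\ell$ be generated by the values of $Y$ at multiples of $2^\ell$. An atom of $\mathcal G_\ell$ imposes a separate condition on each string $a_I$ with $|I|=2^\ell$. On that atom the strings are therefore independent, and $\mathrm E[u_I\mid\mathcal G_\ell]=\sigma_I$. On the atom, both $u_I$ and the last register's total multiplier over $I$ are functions of $a_I$.

Clip $u_I$ to $[-2K',2K']$, subtract the conditional mean of the clipped variable given $\mathcal G_\ell$, and call the result $\xi_I$. Then

$$|\xi_I|\le4K',\qquad\mathrm E|u_I-\sigma_I-\xi_I|\le4\delta.$$

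On each atom, the strings $a_I$ and the functions $\xi_I/(4K')$ form a source driving a single $M_d$ register. Consequently

$$\mathrm E\Big(\Big|\mathrm E\Big[\sum_{|I|=2^\ell}\xi_I\;\Big|\;\mathcal G_\ell,Z\Big]\Big|-4K'K''\Big)_+\le4K'\delta\le4T\delta.$$

By Jensen's inequality, the same bound holds when we condition only on $(Y_T,Z)$.

*Step 3: Summation.* There are fewer than $2T$ dyadic intervals. By (2), the excess of $(Y_T,Z)$ at the threshold $K'+4(L+1)K'K''$ is at most

$$\big(1+8T+4(L+1)T\big)\delta\le T^{-q}.$$

This threshold is at most $8LK'K''$. □

## C. Three Elementary Registers

### C.1. Groups

**Lemma 6 (Cycle bound).** *Let every element of a finite group $G$ have order at most $m$. For any source and any $G$-valued functions $g_t$, let $Z=g_1(a_1)\cdots g_T(a_T)$. If $P=\Pr[Z=z]>0$, then*

$$\big|\mathrm E[S\mid Z=z]\big|\le8m\ln(1/P).$$

*In particular, $K_q(G)\le8m\ln\big(|G|\,T^{q+1}\big)$.*

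*Proof. Step 1: An inequality on a cycle.* Arrange $v_1,\dots,v_{2\ell}\ge0$ cyclically. Suppose that the product of the odd-indexed terms equals the product of the even-indexed terms. We claim that

$$\Big|\sum_i(-1)^iv_i^2\Big|\le2\ell\sum_i(v_{i+1}-v_i)^2.\tag{3}$$

Let $c=\min_i v_i$ and $V=\sum_i|v_{i+1}-v_i|$, so that $\max_i v_i-c\le V/2$. Put $\phi(v)=v^2-2c^2\ln v$ if $c>0$, and $\phi(v)=v^2$ if $c=0$. By the product condition, the alternating sum in (3) equals $\sum_i(-1)^i\phi(v_i)$.

On $[c,\max_i v_i]$ we have $0\le\phi'(v)\le4(v-c)\le2V$. One of the two ways to pair consecutive terms has total variation at most $V/2$. The alternating sum is thus at most $V^2$ in absolute value, and Cauchy–Schwarz gives (3).

*Step 2: The conditioned walk.* Let $Z_t$ be the product up to time $t$. Define

$$p_t(y)=\Pr[Z_t=y],\qquad h_t(y)=\Pr[y\,g_{t+1}\cdots g_T=z].$$

Write $\mathrm E^z$ for expectation given $Z=z$. Fix $t$, let $\mu$ be the law of $a_t$, and put

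$$W(y,a)=p_{t-1}(y)\,h_t\big(y\,g_t(a)\big)/P.$$

Given $Z=z$, the pair $(Z_{t-1},a_t)$ has law $\mu(a)W(y,a)$. Since $\eta_t$ has mean zero and $|\eta_t|\le1$,

$$|\mathrm E^z\eta_t|\le\sum_{a,a'}\mu(a)\mu(a')\Big|\sum_yW(y,a)-\sum_yW(y,a')\Big|.\tag{4}$$

Take a left and a right copy of $G$. For each letter $a$, join $y$ on the left to $y\,g_t(a)$ on the right by an edge of weight $W(y,a)$. Let $W_v(a)$ denote the weight of the $a$-edge at vertex $v$.

For distinct letters $a,a'$, their edges form alternating cycles of length $2\ell$, where $\ell\le m$ is the order of $g_t(a)g_t(a')^{-1}$. Every weight is a function of the left endpoint times a function of the right endpoint. So on each cycle the $a$-edges and the $a'$-edges have the same product of weights.

Apply (3) to the square roots of the weights, sum over cycles, and substitute into (4). This gives

$$|\mathrm E^z\eta_t|\le4m\sum_v\mathrm{Var}_\mu\big(\sqrt{W_v}\big),\tag{5}$$

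where $v$ ranges over both copies of $G$.

*Step 3: Telescoping.* We use the standard inequality $\mathrm{Var}(\sqrt W)\le\mathrm E[W\ln(W/\mathrm EW)]$. To verify it, normalize $\mathrm EW=1$. Jensen's inequality then gives

$$\mathrm E[W\ln W]\ge-2\ln\mathrm E\sqrt W\ge1-(\mathrm E\sqrt W)^2.$$

The $\mu$-mean of $W_v$ is $p_{t-1}(y)h_{t-1}(y)/P$ at the left vertex $y$. It is $p_t(y)h_t(y)/P$ at the right vertex $y$. So (5) yields

$$|\mathrm E^z\eta_t|\le4m\,\mathrm E^z\left[\ln\frac{h_t(Z_t)}{h_{t-1}(Z_{t-1})}+\ln\frac{p_{t-1}(Z_{t-1})}{p_t(Z_t)}\right].$$

Summed over $t$, each logarithm telescopes to $\ln(1/P)$. This proves the first claim.

Outcomes with $P<1/(|G|T^{q+1})$ have total probability at most $T^{-q-1}$. Since $|S|\le T$, the second claim follows. □

Element orders in $\mathrm{Sym}_N^k$ divide $\operatorname{lcm}(1,\dots,N)$, whatever the value of $k$. Therefore

$$K_q(\mathrm{Sym}_N^k)\le8\cdot3^N\big(kN\ln N+(q+1)L\big).\tag{6}$$

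### C.2. Buffers

Say that a monoid has *height at most $H$* if every sequence of left multiplications, starting from the identity, changes the product at most $H$ times. We need two examples.

- Subsets of an $H$-element set, under union, have height at most $H$.
- A *buffer* of capacity $R$ is a word of length at most $R$ over a finite alphabet. Multiplication concatenates and keeps the last $R$ symbols. A product of $k$ buffers has height at most $kR$, for any alphabet.

**Lemma 7 (Height bound).** *If $M$ has height at most $H$, then $K_q(M)\le5H+4(q+1)L$.*

*Proof.* Reveal the letters from time $T$ backward. Call $t$ *visible* if its multiplier changes the suffix product. Let $O$ record the visible times and their letters. Let $\rho_t$ be the probability that $t$ is visible, given the later letters. The record $O$ determines every suffix product and every $\rho_t$.

Fixing $O$ imposes a separate condition on each letter. At an invisible time, therefore,

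$$|\mathrm E[\eta_t\mid O]|\le\min\{1,\rho_t/(1-\rho_t)\}\le2\rho_t.$$

Hence $|\mathrm E[S\mid O]|\le H+2\sum_t\rho_t$.

Given the later letters, $\exp(\rho_t/2-\mathbf 1\{t\text{ visible}\})$ has expectation at most 1. It follows that

$$\Pr\Big[\sum_t\rho_t>2H+2x\Big]\le e^{-x}.$$

Take $x=(q+1)\ln T$, use $|S|\le T$, and apply (1) with $\varepsilon=0$. □

### C.3. Sets with Insertions

Let $\mathcal P_n$ consist of the pairs $(f,J)$, where $f$ is a partial self-map of $[n]$ and $J\subseteq[n]$. Its product is

$$(f,J)(f',J')=(ff',\,Jf'\cup J').$$

The second component is a set that is moved and then enlarged at each step.

**Lemma 8 (Set bound).** $K_q(\mathcal P_n^k)\le(8L)^2\,K_{q+8}(\mathcal M_{n+1}^k)\,\big(5kn+4(q+9)L\big).$

*Proof.* The product of the pairs $(f_t,J_t)$ is

$$\Big(f_1\cdots f_T,\ \bigcup_tJ_tf_{t+1}\cdots f_T\Big).$$

Read the source backward. One register keeps the suffix product of the partial maps, and a second accumulates the union. Adding a sink state embeds the first in the opposite of $\mathcal M_{n+1}^k$. The second has height at most $kn$. Apply Lemmas 5 and 7. □

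## D. Width Reduction

Fix $k$, and put $\kappa(N,q)=\ln K_q(\mathcal M_N^k)$. Note that $\kappa(1,q)=0$.

### D.1. The Recurrence

**Lemma 9 (Width reduction).** *There is an absolute constant $C_0$ such that, for $1\le j<N$,*

$$\kappa(N,q)\le\kappa(N-j,\,q+25)+\kappa(4j-3,\,q+25)+C_0N\ln(kNqL).$$

*Proof.* Fix a source driving a register in $\mathcal M_N^k$. We build a cascade of four registers whose final state determines the product, except with small probability. We describe one of the $k$ coordinates. The others are treated in parallel, each with its own blocks and sets.

Let $f_t=f_t(a_t)$ be the maps in this coordinate, and put $F_{s,t}=f_{s+1}\cdots f_t$. The *defect* $\operatorname{def}F$ is $N$ minus the size of the image of $F$. The defect of a product is at least that of each factor.

*Step 1: Blocks.* Set $t_0=0$. Let $t_{i+1}$ be the first $t>t_i$ with

$$\mathrm E\operatorname{def}F_{t_i,t}>j-\tfrac34,$$

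or $T$ if there is none. These deterministic *boundaries* divide time into blocks $(t_i,t_{i+1}]$. We have $\mathrm E\operatorname{def}F\le j-1+N\Pr[\operatorname{def}F\ge j]$. So every block other than the last has defect at least $j$ with probability at least $1/(4N)$.

*Step 2: Confining the missing states.* Let $t_i<t<t_{i+1}$ and put $e=t_{i+1}-1$. Then

$$\mathrm E\operatorname{def}F_{t,e}\le\mathrm E\operatorname{def}F_{t_i,e}\le j-\tfrac34.$$

Call a point *solitary at $t$* if no other point has the same image under $F_{t,e}$. At most $2\operatorname{def}F_{t,e}$ points fail to be solitary. Let $D_t$ be the deterministic set of points that fail with probability greater than $1/2$. Then $|D_t|<4j-3$, so $|D_t|\le4j-4$. At boundaries, put $D_t=\emptyset$.

Define

$$A_0=[N],\qquad A_t=A_{t-1}f_t\ \cup\ ([N]\setminus D_t).$$

Thus $A_t=[N]$ at every boundary, and a trajectory that starts in $A_s$ lies in $A_t$ for all $t\ge s$.

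The set $A_t$ is determined by $B_t=A_t\cap D_t$, which satisfies $B_0=\emptyset$ and

$$B_t=(B_{t-1}f_t\cap D_t)\ \cup\ \big(([N]\setminus D_{t-1})f_t\cap D_t\big).$$

After numbering each $D_t$ inside $[4j-4]$, this is the update of a $\mathcal P_{4j-4}$ register. **This is register 1.**

*Step 3: Collisions are few.* A *collision* is a non-boundary time $t$ at which $f_t$ is not injective on $A_{t-1}$. Within a block, for $t_i\le t\le e$, consider

$$X_t=2\,\mathrm E\big[\,|A_tF_{t,e}|\ \big|\ a_1,\dots,a_t\big]-|A_t|\ \in[-N,N].$$

Each point added to $A_{t-1}f_t$ to form $A_t$ lies outside $D_t$. It is therefore solitary with probability at least $1/2$, independently of the letters so far. When solitary, it contributes a new point to the image under $F_{t,e}$. So these additions cannot decrease $X_t$. For $t_i<t\le e$, it follows that

$$\mathrm E[X_t-X_{t-1}\mid a_{<t}]\ \ge\ \mathrm E\big[|A_{t-1}|-|A_{t-1}f_t|\ \big|\ a_{<t}\big]\ \ge\ \Pr[\text{collision at }t\mid a_{<t}].$$

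Given any history, the expected number of collisions remaining in the block is thus at most $2N$. By Markov's inequality, another $4N$ collisions occur with probability at most $1/2$. Iterating, a block has at least $4Nr$ collisions with probability at most $2^{-r}$.

Set

$$r=(q+4)L+\lceil\log k\rceil,\qquad h=4Nr.$$

Group the blocks into *epochs* of $h$ consecutive blocks, the last possibly shorter. By Step 1 and independence, a non-final epoch has defect below $j$ with probability at most $e^{-r}$.

Call the run *good* if, in all $k$ coordinates, every block has fewer than $h$ collisions and every non-final epoch has defect at least $j$. The run fails to be good with probability at most

$$2kT\,2^{-r}\le2T^{-q-3}.\tag{7}$$

*Step 4: Recovering recent products.* Call collisions and boundaries *special*. At a non-special time, extend $f_t|_{A_{t-1}}$ to a permutation $\pi_t$ by a fixed rule. At a special time, let $\pi_t$ be the identity. **Register 2** holds $\Pi_t=\pi_1\cdots\pi_t\in\mathrm{Sym}_N$.

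**Register 3** consists of two buffers of capacity $2h^2+1$. At each special time $t\ge1$, the record $(t,\Pi_t,f_t)$ is appended to the first buffer. During the first epoch it is also appended to the second. Time 0 needs no record, since $\Pi_0$ is the identity.

If $u<v$ are consecutive special times and $z\in A_u$, then

$$zF_{u,v}=z\,\Pi_u^{-1}\Pi_v\,f_v\ \in A_v.$$

Since $A_u=[N]$ at boundaries, the product over a run of whole blocks is determined by their records and the record of the starting boundary.

On a good run, each epoch has at most $h^2$ records. At the end of an epoch, the first buffer therefore determines the products of that epoch and the preceding one. The second buffer retains the product of the first epoch.

*Step 5: A narrower tile.* Let $E_1,\dots,E_s$ be the epoch products. On a good run, each $E_i$ with $i<s$ factors by a fixed rule as $U_iV_i$, where

$$U_i:[N]\to[N-j],\qquad V_i:[N-j]\to[N].$$

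**Register 4** lies in $\mathcal M_{N-j}$. At the end of epoch $i$, for $2\le i<s$, it is multiplied by $V_{i-1}U_i$, computed from the first buffer. If the buffer does not supply these factors, the multiplier is the identity.

For $s\ge2$,

$$F_{0,T}=U_1\,\big[(V_1U_2)\cdots(V_{s-2}U_{s-1})\big]\,V_{s-1}E_s.$$

The bracket is the final value of register 4, and the other factors come from the buffers. For $s=1$, the buffers determine $F_{0,T}$ directly.

*Step 6: Conclusion.* On a good run, the final state of the cascade determines the original product. We also have $T^{-q-1}+6T^{-q-2}\le T^{-q}$. By (1) and (7), $K_q(\mathcal M_N^k)$ is at most the sensitivity $K_{q+1}$ of the type

$$\big(\mathcal P_{4j-4}^k,\ \mathrm{Sym}_N^k,\ 2k\text{ buffers},\ \mathcal M_{N-j}^k\big).$$

Lemma 5 bounds this by $(8L)^4$ times the product of the four individual sensitivities at index $q+17$. Bound the first three by Lemma 8, (6) and Lemma 7. What remains, apart from the two factors for $\mathcal M_{4j-3}^k$ and $\mathcal M_{N-j}^k$, is at most $3^N$ times a fixed polynomial in $k,N,q,L$. Taking logarithms proves the lemma. □

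### D.2. Solving the Recurrence

**Proposition 10.** *There is an absolute constant $C_2$ such that, for $N=2^w$,*

$$\kappa(N,q)\le C_2\,N\,20^{\sqrt w}\,\ln(kNqL).$$

*Proof.* Put $\lambda=\ln(kNqL)$, and let $c(n)=\kappa\big(n,\,q+25(N-n)\big)$ for $1\le n\le N$. Lemma 9 and monotonicity in $q$ give an absolute $C_1$ such that

$$c(n)\le c(n-j)+c(4j-3)+C_1\lambda n\tag{8}$$

whenever $1\le j<n$ and $4j-3<n$.

Let $s=\lceil\sqrt w\rceil$, $\beta=5\cdot10^s$ and $\Gamma=2\beta C_1\lambda$. We show by induction that $c(n)\le\Gamma n^{1+1/s}$. This holds for $n=1$.

For $n\ge2$, take $j=\lceil n/\beta\rceil$. If $n\le\beta$, then $j=1$ and $c(4j-3)=0$. If $n>\beta$, then $4j-3\le5n/\beta$. In both cases (8) applies. Since $(5/\beta)^{1+1/s}=1/(2\beta)$, the inductive hypothesis gives

$$c(n)\le\Gamma n^{1+1/s}\Big(1-\frac1\beta+\frac1{2\beta}\Big)+C_1\lambda n\le\Gamma n^{1+1/s}.$$

Finally, $N^{1/s}\le2^s$. Hence $c(N)\le200\,C_1\lambda N\,20^{\sqrt w}$. □

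## E. Proof of Theorem 3

Remove empty layers, so that $d\le k$. Pad the run with idle steps to length $2^L$, where $L=\lceil\log T\rceil$.

**Reduction to a cascade.** Fix the tape. At each step, a tile applies a self-map of $[N]$ determined by the time, the observation and the lower layers. For each layer, keep the products of these maps in a register in $\mathcal M_N^k$. The registers determine the tile states, so they form a cascade of $d$ copies of $\mathcal M_N^k$.

Let $K$ be the sensitivity $K_1$ of this type. It does not depend on the tape. Lemma 5 and Proposition 10 give

$$\ln K\le d\Big(\ln8L+C_2N\,20^{\sqrt w}\ln\big(kN(4d+1)L\big)\Big)\le C_3\,d\,2^{w+5\sqrt w}\ln(k\log T),\tag{9}$$

where we used $w\,20^{\sqrt w}=O(32^{\sqrt w})$.

For every source with letters $x_t$ and every $[0,1]$-valued function $f$ of the final state,

$$|\mathrm E[Sf]|=\big|\mathrm E[S(f-\tfrac12)]\big|\le\tfrac12(K+1)\le K.\tag{10}$$

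**Part (b).** Take $\eta_t=\pm(-1)^{x_t}$, with the sign of $\mathrm E[f(x)(-1)^{x_t}]$. Then $\mathrm E[Sf]$ is the sum in (b), and (9) and (10) bound it.

**Part (a).** Take $\eta_t=x_t-\theta$. For $\theta\in[1/4,3/4]$, (10) gives

$$\Big|\frac{d}{d\theta}\mathrm E_\theta f\Big|=\frac{|\mathrm E_\theta[Sf]|}{\theta(1-\theta)}\le6K.$$

Let $\Delta=1/(12K)$, $\theta_0=1/2$ and $\theta_1=1/2+\Delta$. Apply this derivative bound to the indicator of the event

$$E=\{\hat p_T\ge\tfrac12+\tfrac\Delta2\},$$

and average over the tape. The probabilities of $E$ under $\theta_0$ and $\theta_1$ differ by at most $1/2$. Therefore

$$\Pr_{\theta_0}[E]+\Pr_{\theta_1}[E^c]\ge\tfrac12.$$

Under one of the two biases, the estimate errs by at least $\Delta/2$ with probability at least $1/4$. Its MSE there is at least

$$\frac{\Delta^2}{16}=\frac1{2304\,K^2}.$$

Together with (9), this proves (a). □
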